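# Does Stein Alignment Imply MMD Alignment? Exact Rates from the Complex Zeros of the Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein-based domain adaptation replaces the maximum mean discrepancy (MMD) between source and target features by a kernelized Stein discrepancy (KSD). We ask how small the MMD must be when the KSD with the same Gaussian kernel is at most $\varepsilon$. For a Gaussian target and bounded importance weights, it is at most $\varepsilon^{1-o(1)}$. For every mixture of two or more distinct Gaussians with a common isotropic covariance, in every dimension, the answer is $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$. Hence no power of the Stein loss bounds the gap between target and source error. The cause is the complex zero set of the target density. We find the exact constant in the exponent when the means are collinear or affinely independent. In the latter case it is the distance from a lattice to a polytope, and does not depend on the mixture weights. Finally, we show that weighting the kernel by the mixture responsibilities restores a nearly linear bound.

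## 1 Introduction

Many methods for unsupervised domain adaptation (UDA) train a feature extractor to reduce a discrepancy between the source distribution $p$ and the target distribution $q$. They are justified by bounds on the target error in terms of the source error and that discrepancy [2]. The MMD is a standard choice [3].

For scarce target data, von Seeger, Zou and Lerman [1] fit a Gaussian, a Gaussian mixture or a variational autoencoder (VAE) to the target, and minimize the KSD against the fitted model. Their generalization bound is obtained by substituting the KSD into a bound for the MMD. However, the KSD is the MMD of the *Stein kernel*, while the hypotheses belong to the space of the *base kernel*. The substitution therefore needs an inequality between two different discrepancies. This raises the question we study: **how much MMD alignment does a given amount of Stein alignment guarantee?**

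The answer depends on which target model is used. For a Gaussian target, almost nothing is lost. For a mixture, a Stein loss of $\varepsilon$ guarantees only $\exp(-\Theta(\sqrt{\log(1/\varepsilon)}))$, even among sources whose density ratio to the target tends uniformly to one (Theorem 1).

We also compute the constant (Theorem 2). In one dimension it is proportional to the height of the nearest complex zero of $q$. In higher dimensions it can be strictly larger: it is set by the nearest zero-free translate of $\mathbb R^d$ that lies *beyond* a zero. A modification of the kernel removes the obstruction (Theorem 3).

### 1.1 Related work

**Domain adaptation.** MMD-based alignment and product kernels on features and predictions appear in [3]. Our modified kernel is a product kernel in that spirit. The resulting bound compares the source with a reweighted target, as in work on generalized label shift [4].

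**Stein discrepancy.** The KSD was developed in [5, 6]. Gorham and Mackey [6] proved that it detects non-convergence of tight sequences for a class of targets that includes our mixtures. They also showed that the Gaussian KSD can miss mass escaping to infinity. Convergence control and moment control were extended in [7, 8], and recent minimax results concern estimation of the KSD [9].

Two other weaknesses of such discrepancies are known, and neither explains our result.

- Gaussian kernels give no Hölder control of metrics with rough test functions [10]. Here the test functions come from the same kernel.
- Score-based discrepancies are insensitive to the weights of distant components [11]. That effect requires large separation, whereas our rate holds at every fixed separation.

We are not aware of an earlier determination of this rate, or of a proof that Hölder control of the same-kernel MMD fails.

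**Complex zeros.** In physics, Stein's identity is called the Schwinger–Dyson equation. Salcedo and Seiler [12] showed that, in one dimension, its solutions are integrals along contours such as those joining zeros of the density. Zero-free translates of $\mathbb R^d$, and the Gamma products used below, come from the theory of Euler–Mellin integrals [13]. The link between Hermite expansions and analyticity in strips is due to Hille [14]. We use these ideas to construct actual probability distributions and to prove matching bounds.

### 1.2 Outline

We fix notation in §2.1 and give two constructions in §2.2. The order of the rate is proved in §2.3 and its constant in §2.4. The modified kernel is analyzed in §2.5. Examples appear in §3, and §4 discusses limitations.

## 2 Method

### 2.1 Preliminaries

Let $k(x,x')=e^{-|x-x'|^2/2\sigma^2}$ on $\mathbb R^d$. Its reproducing kernel Hilbert space $\mathcal H=\mathcal H_\sigma$ has $\|h\|^2\propto\int|\hat h(\xi)|^2e^{\sigma^2|\xi|^2/2}d\xi$. Every $h\in\mathcal H$ extends to an entire function, bounded by $C_r\|h\|$ on the tube $T_r=\{x+iy:|y|\le r\}$. With $\mathcal A_qf=\nabla\cdot(qf)/q$, set

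$$\mathrm{MMD}(p,q)=\sup_{\|h\|\le1}(\mathbb E_ph-\mathbb E_qh),\qquad \mathrm{KSD}(p,q)=\sup_{f\in\mathcal H^d,\ \|f\|\le1}\mathbb E_p\mathcal A_qf .$$

The loss $\mathrm S(p,q)$ of [1] is $\mathrm{KSD}^2$. Throughout, $0<\varepsilon\le1/2$ and $L=\log(1/\varepsilon)$.

**Definition 1 (Transfer modulus).** Let
$$\Omega_q(\varepsilon)=\sup\{\mathrm{MMD}(p,q):\ p\le2q,\ \mathrm{KSD}(p,q)\le\varepsilon\}.$$

Until §2.5, the target has $K=N+1\ge2$ components, with distinct means and positive weights:

$$q=\sum_{j=0}^Nw_jq_j,\qquad q_j=\mathcal N(a_j,\tau^2I).$$

We write $q=\varphi P$, where $\varphi(z)=e^{-z\cdot z/2\tau^2}$ and $P(z)=\sum_j\tilde w_je^{a_j\cdot z/\tau^2}$ with $\tilde w_j>0$. Constants may depend on $q$, $\sigma$, $d$ and fixed auxiliary parameters.

Define $\theta,\beta,\kappa>0$ by

$$\cosh\theta=1+\frac{\sigma^2}{\tau^2},\qquad \beta^2=\frac{\sinh\theta}{\sigma^2},\qquad \kappa=\frac{2\beta}{\sqrt\theta}. \tag{1}$$

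Let $\psi_\alpha(x)=\beta^{d/2}h_\alpha(\beta x)$, where $h_\alpha$ are the orthonormal Hermite functions (see [15]). Mehler's formula gives $\varphi(x)k(x,x')\varphi(x')=C\sum_\alpha e^{-\theta|\alpha|}\psi_\alpha(x)\psi_\alpha(x')$. Hence

$$\|f\|^2=C'\sum_\alpha e^{\theta|\alpha|}\langle\varphi f,\psi_\alpha\rangle_{L^2}^2 . \tag{2}$$

We also need a growth bound. Apply Cauchy's estimate on the torus $|\zeta_i|^2=\alpha_i$ to the generating function
$$\sum_\alpha h_\alpha(z)\zeta^\alpha/\sqrt{\alpha!}=\pi^{-d/4}e^{-\zeta\cdot\zeta/2+\sqrt2\,\zeta\cdot z-z\cdot z/2}.$$
With Stirling's formula, this gives

$$|\psi_\alpha(x+iy)|\le C(1+|\alpha|)^{d/4}\exp\Big(\beta|y|\sqrt{2|\alpha|}+\tfrac12\beta^2|y|^2-\tfrac12\big(\beta|x|-\sqrt{2|\alpha|}\big)_+^2\Big). \tag{3}$$

Finally, $\partial_i\psi_\alpha$ is a combination of $\psi_{\alpha\pm e_i}$ with coefficients $O(\sqrt{1+|\alpha|})$.

### 2.2 Methodology

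Upper bounds on the MMD come from solving $\mathcal A_qf=h-\mathbb E_qh$ in a tube. Lower bounds come from functionals that satisfy Stein's identity but differ from integration against $q$. The following quantity governs both.

**Definition 2.** A vector $y\in\mathbb R^d$ is *detached* if

- $\inf_x|P(x+iy)|/P(x)>0$, and
- $P(x+ity)=0$ for some $x\in\mathbb R^d$ and $t\in(0,1)$.

Let $\rho=\inf\{|y|:y\text{ is detached}\}$.

Detached vectors exist. Choose $e$ so that the numbers $a_j\cdot e$ are distinct. By Hadamard's theorem, the exponential sum $P(\zeta e)$ has a zero $\zeta_0$. It is not real, and by conjugation we may assume $\operatorname{Im}\zeta_0>0$. Dirichlet's approximation theorem gives $T>\operatorname{Im}\zeta_0$ with every $Ta_j\cdot e/\tau^2$ within $\pi/3$ of $2\pi\mathbb Z$. Then $\operatorname{Re}P(x+iTe)\ge P(x)/2$, so $Te$ is detached.

The first construction combines the Ornstein–Uhlenbeck solution of the Stein equation [16] with interpolation between the means, a device also used in [17].

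**Lemma 1.** *Let $h$ be entire and bounded on every tube. There is an entire vector field $J$ with $\nabla\cdot J=q(h-\mathbb E_qh)$ and*
$$|J(x+iy)|\le C_r\,q(x)\sup_{T_{r+1}}|h|\qquad(|y|\le r).$$

*Proof.* With $Z\sim\mathcal N(0,\tau^2I)$, put

$$f_j(z)=-\tau^2\int_0^1\mathbb E\,\nabla h\big(a_j+t(z-a_j)+\sqrt{1-t^2}\,Z\big)\,dt. \tag{4}$$

This field is bounded on tubes and satisfies $\mathcal A_{q_j}f_j=h-\mathbb E_{q_j}h$.

Let $q_{j,t}$ be the density of $\mathcal N((1-t)a_0+ta_j,\tau^2I)$. Then $q_j-q_0=-\nabla\cdot\big[(a_j-a_0)\int_0^1q_{j,t}\,dt\big]$. Since $\sum_jw_j(\mathbb E_{q_j}h-\mathbb E_qh)=0$, we may take

$$J=\sum_jw_j\Big[q_jf_j-(\mathbb E_{q_j}h-\mathbb E_qh)(a_j-a_0)\int_0^1q_{j,t}\,dt\Big].$$

The bound follows from $|q_{j,t}(x+iy)|\le C_r\,q_0(x)^{1-t}q_j(x)^t\le C_r'\,q(x)$. ∎

For the second construction, let $y$ be detached and let $\ell(x)$ be a continuous logarithm of $P(x+iy)$. All derivatives of $\ell$ of positive order are bounded, and the same holds for $\log P$. Define

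$$\Lambda(G)=\int G(x+iy)\,\ell(x)\,dx-\int G(x)\,(\log P(x)+c)\,dx,$$

with $c\in\mathbb C$ chosen so that $\Lambda(q)=0$.

**Lemma 2.** *We have $\Lambda(\nabla\cdot(qf))=0$ for every $f\in\mathcal H^d$, but $\Lambda(q\,k(x_0,\cdot))\ne0$ for some $x_0\in\mathbb R^d$.*

*Proof.* Integrate by parts. The two terms of $\Lambda(\nabla\cdot(qf))$ become integrals of $-\varphi f\cdot\nabla P$ over $\mathbb R^d+iy$ and over $\mathbb R^d$. This function is entire, with Gaussian decay on tubes, so the two integrals agree.

Suppose the second claim fails, and put $g=q\,k(0,\cdot)$. The entire function $t\mapsto\Lambda(ge^{t\cdot z})$ vanishes for real $t$, hence for all $t$. Taking $t=i\xi$ and $G=g(\log P+c)$, we obtain

$$\hat G(\xi):=\int G(x)e^{i\xi\cdot x}dx=e^{-\xi\cdot y}\int g(x+iy)\ell(x)e^{i\xi\cdot x}dx .$$

Both integrands are Schwartz functions, so $(1+e^{\xi\cdot y})\hat G$ is integrable. By Fourier inversion, $\zeta\mapsto G(x+\zeta y)$ extends holomorphically to $0<\operatorname{Im}\zeta<1$, continuously up to the real axis, for each $x$.

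Dividing by $g$ shows that $\log P(x+\zeta y)$ extends meromorphically to this strip. The derivative of a meromorphic function has no residues, so $P(x+\zeta y)$ has no zeros there. This contradicts Definition 2. ∎

### 2.3 Bounds on target error

**Theorem 1.**

*(i) For each $B$ there are $c,C>0$ such that $\mathbb E_p|x|^2\le B$ and $\mathrm{KSD}(p,q)\le\varepsilon$ imply $\mathrm{MMD}(p,q)\le Ce^{-c\sqrt L}$.*

*(ii) For each $A>\kappa\rho$ there are $h=k(x_0,\cdot)$ and densities $p_\varepsilon$ with $\sup|p_\varepsilon/q-1|\to0$ such that, for all small $\varepsilon$,*

$$\mathrm{KSD}(p_\varepsilon,q)\le\varepsilon,\qquad \mathbb E_qh-\mathbb E_{p_\varepsilon}h\ge e^{-A\sqrt L}.$$

*In particular, $\log(1/\Omega_q(\varepsilon))$ is of exact order $\sqrt L$.*

The idea of (ii) is to truncate $\Lambda$ at Hermite degree $n$. Making the truncation a small perturbation of $q$ costs a factor $e^{-O(\sqrt n)}$, while its Stein discrepancy is exponentially small in $n$.

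*Proof.* (i) Fix $0<r<\pi\tau^2/\max|a_i-a_j|$. On $T_r$, the arguments of the terms of $P$ lie in an interval of length bounded away from $\pi$. Hence $|P(x+iy)|\ge cP(x)$. By Lemma 1, for $\|h\|\le1$, the field $f=J/q$ solves $\mathcal A_qf=h-\mathbb E_qh$ and is uniformly bounded on $T_r$.

For $R\ge1$, let $g(z)=e^{-z\cdot z/2R^2}f(z)$. The moment bound gives
$$\mathbb E_p|\mathcal A_qg-(h-\mathbb E_qh)|\le CR^{-2}.$$
A contour shift gives $|\hat g(\xi)|\le CR^de^{-r|\xi|}$. Restricting $\hat g$ to $|\xi|\le W$ therefore produces $g_W$ with

$$\|g-g_W\|_{C^1}\le CR^de^{-rW/2},\qquad \|g_W\|\le CR^de^{\sigma^2W^2/4}.$$

Since $|\nabla\log q(x)|\le C(1+|x|)$, we conclude that

$$|\mathbb E_ph-\mathbb E_qh|\le C\big(R^{-2}+R^de^{-rW/2}+\varepsilon R^de^{\sigma^2W^2/4}\big).$$

Take $W=\sqrt L/\sigma$ and $R=e^{rW/(2d+4)}$.

(ii) Fix a detached $y$ and a small $\eta>0$. By Lemma 2, we can choose $h=k(x_0,\cdot)$ and rescale $\Lambda$ so that $\Lambda(qh)=-1$.

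Put $\tau'^{-2}=\tau^{-2}-\eta$ and $\sigma'^{-2}=\sigma^{-2}+\eta$. Use primes for the objects of §2.1 built from $(\sigma',\tau')$. The function $q/\varphi'$ is a finite combination of kernel sections of bandwidth $\eta^{-1/2}$. So it belongs to $\mathcal H_{\sigma'}$, and by the product theorem for reproducing kernels [18],
$$\|qf/\varphi'\|_{\sigma'}\le C\|f\|_\sigma.$$
By (2), each of the functions $G=q$, $G=qh$ and $G=\nabla\cdot(qf)$ with $\|f\|\le1$ satisfies

$$|\langle G,\psi'_\alpha\rangle|\le C(1+|\alpha|)e^{-\theta'|\alpha|/2}.$$

By (3), $|\Lambda(\psi'_\alpha)|\le C(1+|\alpha|)^Ce^{\beta'|y|\sqrt{2|\alpha|}}$, and $\Lambda$ can be applied term by term to these Hermite series. Consequently $u_n=\operatorname{Re}\sum_{|\alpha|\le n}\Lambda(\psi'_\alpha)\psi'_\alpha$ satisfies, for large $n$,

$$\|u_n\|_\infty\le n^Ce^{\beta'|y|\sqrt{2n}},\qquad \Big|\int u_nG-\operatorname{Re}\Lambda(G)\Big|\le e^{-\theta'n/2+C\sqrt n}.$$

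Let $t_n=e^{-\beta'(|y|+\eta)\sqrt{2n}}$ and $p_n=q\,(1+t_n(u_n-\mathbb E_qu_n))$. Then $p_n/q\to1$ uniformly. The values of $\Lambda$ on the three choices of $G$ are $0$, $-1$ and $0$. Therefore

$$\mathrm{KSD}(p_n,q)\le e^{-\theta'n/2+C\sqrt n},\qquad \mathbb E_qh-\mathbb E_{p_n}h=(1+o(1))\,t_n.$$

The first quantity is at most $\varepsilon$ for some $n=(2/\theta'+o(1))L$. For this $n$,
$$\log(1/t_n)=(\kappa'+o(1))(|y|+\eta)\sqrt L.$$
Finally, choose $|y|$ close to $\rho$ and $\eta$ small, so that $\kappa'(|y|+\eta)<A$. ∎

To translate (ii) into a statement about errors, use the labeling function $0$ in both domains and the hypothesis $h\ge0$. Both lie in the unit ball of $\mathcal H$, and the best joint error is zero. The absolute errors nevertheless satisfy $\epsilon_T(h)-\epsilon_S(h)\ge e^{-A\sqrt L}$. Hence

$$\epsilon_T\le\epsilon_S+C\,\mathrm S(p,q)^s$$

fails for every $C$ and every $s>0$. In particular, the additive constant in [1, Theorem 1] cannot be dropped, even for realizable problems with infinite samples.

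The same sources are invisible to the empirical loss.

**Corollary 1.** *Let $\hat{\mathrm S}_n$ be the KSD U-statistic computed from $n$ source samples and the exact score of $q$. Then $n\hat{\mathrm S}_n$ has the same limit law under $p_{1/n}$ as under $q$, although $\mathrm{MMD}(p_{1/n},q)\ge e^{-A\sqrt{\log n}}$.*

*Proof.* Let $\Phi(x)\in\mathcal H^d$ represent $f\mapsto\mathcal A_qf(x)$, so that $\|\Phi(x)\|^2\le C(1+|x|^2)$. Couple $X_i\sim p_{1/n}$ maximally with $X_i'\sim q$. Then $\delta_n=\mathbb E\|\Phi(X_i)-\Phi(X_i')\|^2\to0$, and

$$\mathbb E\Big\|n^{-1/2}\sum_i\big(\Phi(X_i)-\Phi(X_i')\big)\Big\|^2\le\delta_n+n\cdot n^{-2}\to0.$$

The claim follows from $(n-1)\hat{\mathrm S}_n=\|n^{-1/2}\sum_i\Phi(X_i)\|^2-n^{-1}\sum_i\|\Phi(X_i)\|^2$. ∎

An MMD test detects these sources with probability tending to one, since its estimation error is $O(n^{-1/2})$.

### 2.4 Exact convergence rate

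Let $V$ be the span of the differences $a_i-a_j$, and define

$$\mathcal Z=\{y\in V:|(a_i-a_j)\cdot y|\le\pi\tau^2\ \ \forall i,j\},\qquad \mathcal L=\{y\in V:(a_i-a_j)\cdot y\in2\pi\tau^2\mathbb Z\ \ \forall i,j\}.$$

**Theorem 2.** *If the means are collinear or affinely independent, then*

$$\lim_{\varepsilon\to0}\frac{\log(1/\Omega_q(\varepsilon))}{\sqrt{\log(1/\varepsilon)}}=\kappa\rho .$$

*For collinear means, $\rho$ is the distance from $\mathbb R^d$ to the complex zero set of $q$. For affinely independent means, $\rho=\operatorname{dist}(\mathcal L\setminus\{0\},\mathcal Z)$.*

The two cases cover every mixture in one dimension, and generic means when $K\le d+1$. The experiments in [1] have $K\le16$ and $d\ge256$.

The proof has two parts. Lemma 3 turns solvability of the Stein equation in a tube into a rate. Lemma 4 solves the equation in a tube that may contain zeros of $q$.

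Call $r$ *solvable* if, for every $h\in\mathcal H$ and every $M$, there is a vector field $\phi$, holomorphic near $T_r$, with

$$\nabla\cdot(P\phi)=q(h-\mathbb E_qh),\qquad |\phi(x+iy)|\le Ce^{-M|x|}\ \text{ on }T_r. \tag{5}$$

Here $C$ may depend on $h$ and $M$.

**Lemma 3.** *If $r>0$ is solvable, then $\liminf_{\varepsilon\to0}\log(1/\Omega_q(\varepsilon))/\sqrt L\ge\kappa r$.*

*Proof.* A dilation leaves $\kappa r$ unchanged and multiplies the KSD by a constant, so assume $\beta=1$. Fix $h$. Take $\phi$ as in (5) with $M=r+a$, where $a=\max|a_j|/\tau^2$.

Expand $\phi$ in the coherent states $\chi_{u,v}(x)=\pi^{-d/4}e^{-|x-u|^2/2+iv\cdot x}$:

$$\phi=(2\pi)^{-d}\iint\langle\phi,\chi_{u,v}\rangle\chi_{u,v}\,du\,dv.$$

A contour shift gives $|\langle\phi,\chi_{u,v}\rangle|\le Ce^{-M|u|-r|v|}$. Also $\|\nabla(P\chi_{u,v})\|_{L^1}\le C(1+|v|)e^{a|u|}$. So the part $\phi^{(n)}$ of the integral with $|u|^2+|v|^2\le2n$ satisfies

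$$\|\nabla\cdot(P(\phi-\phi^{(n)}))\|_{L^1}\le Cn^Ce^{-r\sqrt{2n}}. \tag{6}$$

The squared norm of $\chi_{u,v}$ in Hermite degree $m$ is $e^{-\lambda}\lambda^m/m!$, where $\lambda=(|u|^2+|v|^2)/2$. Fix $\delta>0$. For $\lambda\le n$ and $m>(1+\delta)n$, this is at most $e^{-c_\delta m}$.

Let $\phi_n$ be the projection of $\phi^{(n)}$ onto degrees at most $(1+\delta)n$. By (3), $\|\nabla(P\psi_\alpha)\|_{L^1}\le Ce^{C\sqrt{|\alpha|}}$. The discarded degrees thus contribute $O(e^{-cn})$, and (6) also holds with $\phi_n$ in place of $\phi^{(n)}$.

Since $\|\phi_n\|_{L^2}\le C$, formula (2) shows that $f_n=\operatorname{Re}\phi_n/\varphi$ has $\|f_n\|\le Ce^{\theta(1+\delta)n/2}$. Moreover $q\mathcal A_qf_n=\operatorname{Re}\nabla\cdot(P\phi_n)$. For $p\le2q$ with $\mathrm{KSD}(p,q)\le\varepsilon$, it follows that

$$|\mathbb E_ph-\mathbb E_qh|\le C\varepsilon e^{\theta(1+\delta)n/2}+Cn^Ce^{-r\sqrt{2n}}.$$

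Take $n=\lceil2L/(\theta(1+2\delta))\rceil$ with $\delta$ small. For each $s<\kappa r$, the functionals $e^{s\sqrt L}(\mathbb E_p-\mathbb E_q)$, indexed by all such pairs $(p,\varepsilon)$, are then bounded at every $h\in\mathcal H$. The uniform boundedness principle completes the proof. ∎

**Lemma 4.** *If the means are affinely independent, every $0<r<\operatorname{dist}(\mathcal L\setminus\{0\},\mathcal Z)$ is solvable.*

*Proof.* Fix $h$, a large $M$, and $r<r'<\operatorname{dist}(\mathcal L\setminus\{0\},\mathcal Z)$.

*Step 1: coordinates.* The target is the product of a mixture on $V$ and a Gaussian on $V^\perp$. Formula (4), applied in the $V^\perp$ variables, solves the equation for $h$ minus its average over those variables. That average is entire and bounded on tubes. We may therefore assume $d=N$.

Use the real affine coordinates $s_j=(a_j-a_0)\cdot z/\tau^2+\log(\tilde w_j/\tilde w_0)$, and absorb an exponential factor into $\phi$. Then

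$$P=\sum_{j=0}^NX_j,\qquad X_0=1,\quad X_j=e^{s_j}.$$

The lattice becomes $2\pi\mathbb Z^N$, and the ball of radius $r$ becomes an ellipsoid $B_r$.

Write $\tilde G(b)=\int G(s)e^{-b\cdot s}ds$. Set $b_0=-\sum_{j\ge1}b_j$, $\partial_0=-\sum_{j\ge1}\partial_j$ and $e_0=0$. For all distinct $i,j\in\{0,\dots,N\}$, translation by $e_i-e_j$ raises $b_i$ by one and lowers $b_j$ by one.

Let $H_S$ denote the support function of a set $S$. The set $\mathcal Z$ consists of the $y$ for which $0,y_1,\dots,y_N$ lie in an interval of length $\pi$. Hence, with $\xi_0=-\sum_{j\ge1}\xi_j$,

$$H_{\mathcal Z}(\xi)=\frac\pi2\sum_{j=0}^N|\xi_j|. \tag{7}$$

*Step 2: a shift relation.* Call $F$ *good* if it is holomorphic for $|\operatorname{Re}b|<M+3$ and bounded there by $C(1+|b|)^Ce^{-H_{B_{r'}}(\operatorname{Im}b)}$. Its inverse transform is then holomorphic near the tube over $B_r$. On that tube, the inverse transform and its derivatives are $O(e^{-(M+2)|\operatorname{Re}s|})$.

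Write $F\equiv F'$ if $F-F'$ is the transform of $\nabla\cdot(P\phi)$ for some $\phi$ with the regularity and decay in (5). We claim that, for good $F$ and $i\neq j$,

$$b_jF(b)\equiv b_iF(b+e_i-e_j). \tag{8}$$

Write $F$ as the transform of $X_i\psi$. The difference of the two sides is the transform of
$$D_{ij}\psi=\partial_j(X_i\psi)-\partial_i(X_j\psi).$$
For $i,j\ge1$, this equals $\partial_i(P\partial_j\psi)-\partial_j(P\partial_i\psi)$. The case of an index $0$ follows from $D_{ij}=-D_{ji}$ and $\sum_{i=0}^ND_{ij}\psi=\partial_j(P\psi)$. This proves (8).

Our goal is $\tilde G\equiv0$, where $G=q(h-\mathbb E_qh)$.

*Step 3: removing poles.* Let $\mathcal F$ be the class of entire functions that decay faster than every exponential on each vertical strip. These functions are good. By Lemma 1, $\tilde G=\sum_{j\ge1}b_j\tilde J_j$ with $\tilde J_j\in\mathcal F$.

Fix a large integer $n$, and write $(t)_m=t(t+1)\cdots(t+m-1)$. Because $\sum_{l=0}^Nb_l=0$, the polynomials $(b_l)_{Kn}$ have $b=0$ as their only common zero. They generate the maximal ideal locally at that point, so they generate the ideal $(b_1,\dots,b_N)$. Consequently

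$$\tilde G=\sum_{l=0}^N(b_l)_{Kn}F_l,\qquad F_l\in\mathcal F. \tag{9}$$

One use of (8) replaces $(b_l)_m(b_i)_{m'}F(b)$ by $(b_l)_{m-1}(b_i)_{m'+1}F(b+e_i-e_l)$. Apply this $n$ times for each $i\ne l$. With $v_l=\sum_i(e_i-e_l)$ and $\mathbf\Gamma(b)=\prod_{j=0}^N\Gamma(b_j)$, we obtain

$$\tilde G\equiv\Xi/\mathbf\Gamma,\qquad \Xi(b)=\prod_{j=0}^N\Gamma(b_j+n)\ \sum_lF_l(b+nv_l).$$

The function $\Xi$ is holomorphic where all $\operatorname{Re}b_j>-n$. It decays faster than every exponential on closed substrips of that region.

We can also arrange that $\int\Xi(i\xi)\,d\xi=0$. Put $Q(b)=\sum_{j\ge1}b_j^2$ and

$$F_l^*=\frac{e^{Q(b)}}{\Gamma(b_l+Kn)\prod_{j\ne l}\Gamma(b_j+1)}\in\mathcal F.$$

The functions $(b_l)_{Kn}F_l^*=b_le^Q/\prod_j\Gamma(b_j+1)$ sum to zero. So adding $cF_l^*$ to each $F_l$ preserves (9). It adds to $\Xi$ the function

$$c\sum_l\frac{e^{Q(b+nv_l)}}{\prod_{j\ne l}(b_j+n)}.$$

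Each summand has positive integral over $i\mathbb R^N$. To see this, write $1/(b_j+n)=\int_0^\infty e^{-t_j(b_j+n)}dt_j$ and shift the contour by $-nv_l$. The inner integral becomes the Fourier transform of a centered Gaussian, which is positive. A suitable $c$ therefore makes the integral of $\Xi$ vanish.

*Step 4: division.* Let $\Theta$ be the inverse transform of $\Xi$. It is entire, and $\Theta(0)=0$. For $n$ large, it is $O(e^{-(M+6)|\operatorname{Re}t|})$ on every tube.

By the choice of $r'$, the compact convex set $\mathcal C=\mathcal Z+B_{r'}$ contains no nonzero point of $2\pi\mathbb Z^N$. Choose an integer $m$ with $\mathcal C\subset\{y:\|y\|_\infty<(2m+1)\pi\}$. For each $\nu\in\mathbb Z^N$ with $0<\|\nu\|_\infty\le m$, choose a real linear form $\lambda_\nu$ that strictly separates $2\pi\nu$ from $\mathcal C$. Set

$$\Pi(t)=\prod_\nu\lambda_\nu(t-2\pi i\nu).$$

Then $|\Pi|$ is bounded below on the tube over $\mathcal C$. Moreover, $\Pi\Theta$ vanishes at every $2\pi i\nu$ with $\|\nu\|_\infty\le m$.

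Define the interpolation operators

$$I_jA(t)=\sum_{\mu=-m}^{m}A(t)\big|_{t_j=2\pi i\mu}\ \frac{e^{t_j}-1}{t_j-2\pi i\mu}\,e^{-(t_j-2\pi i\mu)^2}.$$

On the tube over the cube, $A-I_jA$ is divisible by $e^{t_j}-1$. Both the interpolation and the division preserve exponential decay. Since $I_1\cdots I_N(\Pi\Theta)=0$, we have
$$\Pi\Theta=\sum_j(1-I_j)I_1\cdots I_{j-1}(\Pi\Theta).$$
Dividing by $\Pi$ gives

$$\Theta=\sum_{j=1}^N(e^{t_j}-1)\Theta_j,$$

where each $\Theta_j$ is holomorphic near the tube over $\mathcal C$ and is $O(e^{-(M+5)|\operatorname{Re}t|})$ on it.

Let $\Xi_j$ be the transform of $\Theta_j$. Then

$$\Xi(b)=\sum_j\big[\Xi_j(b-e_j)-\Xi_j(b)\big],\qquad |\Xi_j(b)|\le Ce^{-H_{\mathcal C}(\operatorname{Im}b)}\quad(|\operatorname{Re}b|\le M+4).$$

The function $1/(b_j\mathbf\Gamma)$ is entire. By Stirling's formula and (7), it is bounded on vertical strips by a polynomial times $e^{H_{\mathcal Z}(\operatorname{Im}b)}$. Since $H_{\mathcal C}=H_{\mathcal Z}+H_{B_{r'}}$, the function $\Xi_j/(b_j\mathbf\Gamma)$ is good.

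Apply (8) to it with $i=0$, using $\mathbf\Gamma(b-e_j)=\mathbf\Gamma(b)\,b_0/(b_j-1)$. This gives
$$\Xi_j(b)/\mathbf\Gamma(b)\equiv\Xi_j(b-e_j)/\mathbf\Gamma(b).$$
Summing over $j$ yields $\tilde G\equiv\Xi/\mathbf\Gamma\equiv0$. ∎

*Proof of Theorem 2.* Let $\rho_0$ be the value of $\rho$ claimed in the theorem. We show that every $0<r<\rho_0$ is solvable and that $\rho\le\rho_0$. Lemma 3 and Theorem 1(ii) then give

$$\kappa\rho_0\le\liminf\frac{\log(1/\Omega_q)}{\sqrt L}\le\limsup\frac{\log(1/\Omega_q)}{\sqrt L}\le\kappa\rho\le\kappa\rho_0 .$$

*Collinear means.* Up to an exponential factor, $P$ is an exponential sum in one variable, and one term dominates at each end of the real axis. Its zeros therefore have bounded real parts and a discrete set of heights. On every closed zero-free horizontal strip, $|P(x+iy)|\ge cP(x)$.

For $r<\rho_0$, the field $\phi=J/P$ from Lemma 1 thus satisfies (5). Vectors along the line of the means with length slightly above $\rho_0$ are detached.

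*Affinely independent means.* Solvability is Lemma 4. Let $y\in\lambda+\operatorname{int}\mathcal Z$ with $\lambda\in\mathcal L\setminus\{0\}$, and put $\vartheta_j=a_j\cdot y/\tau^2$. Modulo $2\pi$, these phases lie in an arc shorter than $\pi$. This gives the first condition of Definition 2.

As real numbers, some two of the phases satisfy $\vartheta_i-\vartheta_j>\pi$. By affine independence, we can choose $x$ so that terms $i$ and $j$ of $P(x)$ are equal and all others are negligible. By Hurwitz's theorem, $P(x+\zeta y)$ has a zero near the point of the imaginary axis at height $\pi/(\vartheta_i-\vartheta_j)<1$. So $y$ is detached. The infimum of $|y|$ over these vectors is $\rho_0$. ∎

### 2.5 A responsibility-weighted kernel

The obstruction arises because $qf$ must vanish wherever $q$ does. It disappears if the test fields are allowed poles at those points.

Let $q=\sum_jw_jq_j$ now have $K\ge1$ Gaussian components with arbitrary covariances $\Sigma_j$. The responsibilities $\gamma_j=w_jq_j/q$ are already computed when the mixture score is evaluated. Let $\mathrm{KSD}_\gamma$ be the Stein discrepancy with kernel

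$$k_\gamma(x,x')=k(x,x')\sum_j\gamma_j(x)\gamma_j(x').$$

For finite measures, write $\langle\mu,\nu\rangle_k=\iint k\,d\mu\,d\nu$.

**Theorem 3.** *Let $p$ have a finite first moment, and suppose $\mathrm{KSD}_\gamma(p,q)\le\varepsilon$. Put*
$$\lambda=\max_j\|\Sigma_j\|_{\rm op},\qquad c_j=\langle\gamma_jp,q_j\rangle_k/\|q_j\|_k^2>0.$$

*(i) We have*

$$\Big\|p-\sum_jc_jq_j\Big\|_k\le C_0\,\varepsilon,\qquad C_0=\lambda\sqrt{\frac{K}{2\lambda+\sigma^2}}.$$

*Consequently, every $h\ge0$ with $\|h\|\le1$ satisfies $\mathbb E_qh\le\max_j(w_j/c_j)\,(\mathbb E_ph+C_0\varepsilon)$.*

*(ii) If the covariances are equal and $\mathbb E_p|x|^{2m}\le B$ for an integer $m\ge1$, then $\mathrm{MMD}(p,q)\le C\varepsilon^{4m/(4m+d)}$.*

The constant $C_0$ has no explicit dependence on the dimension or on the separation of the means. For $p\le2q$, part (ii) holds with every $m$ and gives $\varepsilon^{1-o(1)}$. When $K=1$ we have $k_\gamma=k$, so this also settles the Gaussian target.

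*Proof.* (i) Since $\mathcal A_q(\gamma_jf)=\gamma_j\mathcal A_{q_j}f$, we have $\mathrm{KSD}_\gamma^2=\sum_jD_j^2$, where $D_j=\mathrm{KSD}(\gamma_jp,q_j)$.

Write $\widehat{\gamma_jp}=\hat q_jU$, and let $\xi\sim\mathcal N(0,\sigma^{-2}I)$. The Fourier representation of the two discrepancies, as in [19], reads

$$\|\gamma_jp-cq_j\|_k^2=\mathbb E\big[|\hat q_j|^2|U-c|^2\big],\qquad D_j^2=\mathbb E\big[|\hat q_j|^2|\Sigma_j^{-1}\nabla U|^2\big].$$

Weighting the law of $\xi$ by $|\hat q_j|^2$ gives a multiple of $\mathcal N(0,(2\Sigma_j+\sigma^2I)^{-1})$. The first expression is minimized at $c=c_j$. The Gaussian Poincaré inequality therefore gives

$$\|\gamma_jp-c_jq_j\|_k\le\frac{\lambda}{\sqrt{2\lambda+\sigma^2}}\,D_j. \tag{10}$$

Sum over $j$ and apply Cauchy–Schwarz. The bound on $\mathbb E_qh$ follows from $q\le\max_j(w_j/c_j)\sum_jc_jq_j$.

(ii) Put $h_0=k(0,\cdot)$ and $h_j=h_0q_0/q_j$. Because the covariances are equal, $h_j$ is a multiple of a kernel section. Moreover,
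$$h_j\gamma_j/w_j=h_0\gamma_0/w_0,\qquad \mathbb E_{q_j}h_j=\mathbb E_{q_0}h_0>0.$$
Testing (10) against $h_j$ and $h_0$ gives $|c_j/w_j-c_0/w_0|\le C\varepsilon$. Hence $\|p-cq\|_k\le C\varepsilon$, where $c=c_0/w_0\le1/(w_0\|q_0\|_k)$.

For large $R$, the function $h_R=1-(1-e^{-|x|^2/2R^2})^m$ satisfies $\|h_R\|\le CR^{d/2}$ and $0\le1-h_R\le(|x|/R)^{2m}$. Testing against it gives
$$|1-c|\le C(R^{-2m}+R^{d/2}\varepsilon).$$
Take $R=\varepsilon^{-2/(4m+d)}$, and use $\|p-q\|_k\le\|p-cq\|_k+|1-c|$. ∎

## 3 Examples

These examples are analytic; we report no training experiments.

**Two classes.** For two means at distance $\Delta$, Theorem 2 gives $\rho=\pi\tau^2/\Delta$. For all positive weights,

$$\Omega_q(\varepsilon)=\exp\Big(-(1+o(1))\,\frac{2\pi\tau^2}{\sigma\Delta}\sqrt{\frac{\sinh\theta}{\theta}\,\log\frac1\varepsilon}\Big).$$

With $\sigma=\tau$ and $\Delta=6\tau$, the exponent is about $-1.20\sqrt{\log(1/\varepsilon)}$.

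**Neural collapse.** Suppose the $K$ means form a regular simplex of edge $\Delta$, the geometry observed in trained classifiers [20]. For $y\in V$ with phases $\vartheta_j=a_j\cdot y/\tau^2$,

$$|y|^2=\frac{2\tau^4}{K\Delta^2}\sum_{i<j}(\vartheta_i-\vartheta_j)^2.$$

On a nonzero lattice translate of $\mathcal Z$, the phases split into two nonempty groups separated by at least $\pi$. The sum is then at least $(K-1)\pi^2$, with equality at $(\pi,0,\dots,0)$. Thus

$$\rho=\frac{\pi\tau^2}{\Delta}\sqrt{\frac{2(K-1)}K}.$$

The zeros of $q$ approach height $\pi\tau^2/\Delta$, by the Hurwitz argument in the proof of Theorem 2. For $K\ge3$, the exact constant is therefore strictly larger than the nearest zeros would predict.

## 4 Discussion and Conclusion

With a Gaussian kernel, the target model changes what the Stein loss certifies. A single Gaussian gives nearly linear control of the MMD. Adding one more component introduces complex zeros and destroys every polynomial bound. Weighting the kernel by the responsibilities restores nearly linear control, using only quantities already needed for the score.

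These results do not contradict the accuracy gains reported in [1], since they concern the worst source at a given loss. They do show that the gains of the kernelized mixture variant cannot be justified by substituting the KSD into the MMD bound.

Our analysis has three limitations.

- The rates are asymptotic for a fixed target. Apart from Theorem 3(i), we do not track how prefactors depend on the dimension.
- Theorems 1 and 2 assume a common isotropic covariance. They do not cover the unequal diagonal covariances used in the experiments of [1], or general VAE targets.
- For means that are neither collinear nor affinely independent, we determine the order of the exponent and bound its constant above by $\kappa\rho$. Whether equality always holds remains open.
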